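# Multi-Pass Turnstile Streaming Can Beat Adaptive Linear Sketching in Peak Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Ai, Hu, Li and Woodruff (CCC 2016) state that a multi-pass turnstile algorithm can be replaced, with no loss in space, by one that chooses a linear sketch at the start of each pass. Their measure of space is a sum over the passes. We ask whether the equivalence holds when memory is reused between passes, so that only the peak counts. It does not.

1. *Separation.* For every fixed $\epsilon>0$, all large $p$ and all $S\ge p\log p$, we construct a total Boolean function that a deterministic $p$-pass algorithm computes with $O(S)$ bits on every stream. Every randomized adaptive linear sketch with at most $(3/2-\epsilon)p$ passes needs $\Omega(\sqrt p\,S)$ bits. Both the factor $\sqrt p$ and the constant $3/2$ are tight for this function. The hard inputs have $O(p^{5/2})$ nonnegative coordinates, one of which is an integer of $O(p^4S)$ bits.
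2. *Simulation.* Every $p$-pass, $S$-bit algorithm that is correct on unrestricted streams is simulated by a $p$-pass adaptive linear sketch with $pS$ bits. The worst-case cost of linearity is therefore a factor between $\Omega(\sqrt p)$ and $p$.

The separating algorithm computes quantities that depend on the order of the updates, and the dependence cancels between passes. The same effect exposes a gap in the published proof of the multi-pass reduction, which our simulation avoids.

## 1 Introduction

A turnstile stream builds a vector $x\in\mathbb Z^n$ from increments and decrements of its coordinates. A multi-pass algorithm reads the stream several times and must then compute a function of $x$, whatever the order of the updates.

### 1.1 Linear Sketches and Multiple Passes

The usual way to ignore the order is to store a linear image of $x$. Building on Ganguly [7], Li, Nguyen and Woodruff [13] proved that for one pass this is essentially the only way, provided the algorithm works on unrestricted streams. Later work weakened that proviso [1, 9, 11]. In particular, Jiang, Liu and Yu [11] obtained sketches from one-pass algorithms for streams of polynomial length.

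The separations we know of change the model. Jayaram and Woodruff [10] bound the number of deletions. Kallaugher and Price [12] prove exponential one-pass separations when the stream is short or its intermediate vectors stay in a box. Chao et al. [3] use a promise on the deletion history, and Gribelyuk et al. [8] let the updates depend on earlier outputs.

For several passes over an unrestricted stream, the reference is Theorem 5.1 of Ai, Hu, Li and Woodruff [1]. It states that, for a constant number of passes, an adaptively chosen sequence of linear sketches does as well as any algorithm.

### 1.2 Shortcomings of the Multi-Pass Reduction

**Memory Is Not Reused.** In [1] the space of an algorithm is the sum of the spaces of its passes, and each pass may depend on the entire earlier history. A streaming algorithm normally overwrites its memory and is charged for the peak. The two measures can differ by a factor of $p$. This leaves a basic question:

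> If a $p$-pass turnstile algorithm never holds more than $S$ bits, is there a $p$-pass adaptive linear sketch that never holds more than $O(S)$ bits?

**Passes Interact.** The proof in [1] removes the order-dependent part of each pass separately. But two passes read the same order, so their order-dependent parts can cancel. Appendix A gives a two-coordinate example on which that construction loses the answer. We do not claim that the statement of their theorem is false.

### 1.3 Our Contributions

**A Separation on Unrestricted Streams.** The answer to the question is no (Theorem 3.1). For large $p$ and $S\ge p\log p$, linearity can cost a factor $\Omega(\sqrt p)$ in memory, even if the sketch is randomized and gets almost 50% more passes. The competing algorithm is deterministic, computes a total function, and needs no promise about the stream. To our knowledge, this is the first separation for streams that are unrestricted and fixed in advance.

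The algorithm accumulates sums of the form $\sum v\,\Delta u$, where $v$ is the current value of one linear form and $\Delta u$ is an update to another. Such a sum depends on the order, but
$$\sum v\,\Delta u+\sum u\,\Delta v=uv$$
does not. This is summation by parts, the first shuffle identity for Chen's iterated integrals [4]. It lets the algorithm measure the data first and learn afterwards which direction mattered. A linear sketch must either remember the relevant directions or spend a pass looking each one up.

The lower bound combines the spectral bound for inner products (Lindsey's lemma; see [5]) with a condenser estimate. To handle what the sketch remembers, we use the known device of passing to many independent queries and taking a union bound over the memory contents (see, e.g., [6]). The comparison of sequential with simultaneous messages has precedent in [2].

**A Simulation.** A factor of $p$ always suffices for algorithms that are correct on unrestricted streams (Theorem 5.1). The proof keeps the zero-frequency padding of [1, 13] but treats all passes together.

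**What Remains Open.** We do not close the gap between $\sqrt p$ and $p$. Our function is built for the separation, and its hard inputs have one very large coordinate. We do not know whether small coordinates suffice, or whether a separation can survive every constant-factor increase in passes.

### 1.4 Applications

**Transferring Lower Bounds.** A peak-memory lower bound of $B$ bits for $p$-pass adaptive sketches gives a bound of $B/p$ for all $p$-pass algorithms on unrestricted streams. No general transfer theorem can give more than $O(B/\sqrt p)$. With $S=\Theta(p\log p)$ the separation is polynomial: $O(S)$ bits against $\Omega(S^{3/2}/\sqrt{\log S})$.

**Strict Turnstile Streams.** The hard inputs are nonnegative, so the separation also holds in the strict turnstile model.

## 2 Preliminaries

Logarithms are in base 2.

**Streams.** A stream $\sigma$ is a finite sequence over $\Sigma=\{\pm e_1,\dots,\pm e_n\}$, and $\operatorname{freq}\sigma$ is its sum. We write $\sigma\circ\sigma'$ for concatenation and $\sigma^{-1}$ for $\sigma$ reversed and negated. Every pass reads the same stream in the same order.

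**Multi-Pass Automata.** A $p$-pass automaton with space $S$ has a set $C$ of at most $2^S$ states and a start state. Each pass has a transition function $C\times\Sigma\to C$, followed by a map $C\to C$ applied at the end of the stream. The output is a function of the last state.

**Adaptive Linear Sketches.** Fix a bound $m$ on the final coordinates. An adaptive linear sketch with space $S$ has a memory with at most $2^S$ possible contents.

In pass $\tau$, the memory and $\tau$ determine a homomorphism $\varphi_\tau$ from $\mathbb Z^n$ to an abelian group. It must take at most $2^S$ values on $\{0,\dots,m\}^n$. The new memory is an arbitrary function of $\tau$, the old memory and $\varphi_\tau(x)$. The output is a function of the last memory. This covers sketches $Ax$ over the integers and sketches with arbitrary moduli.

**Randomization.** Both models are nonuniform. A randomized algorithm is a distribution over deterministic ones, and its random bits are free.

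## 3 A Function That Separates the Two Models

▶ **Theorem 3.1** (Separation). *For every $\epsilon\in(0,1/2)$ there are $c_\epsilon>0$ and $p_\epsilon$ such that the following holds for all $p\ge p_\epsilon$ and $S\ge p\log p$. There are $n=O(p^{5/2})$, $m=2^{O(p^4S)}$ and $f:\mathbb Z^n\to\{0,1\}$ with these properties.*

1. *A deterministic $p$-pass automaton with space $O(S)$ outputs $f(\operatorname{freq}\sigma)$ on every stream $\sigma$.*
2. *Suppose a randomized adaptive linear sketch makes at most $(3/2-\epsilon)p$ passes and outputs $f(x)$ with probability at least $2/3$ for each $x\in\{0,\dots,m\}^n$. Then its space is at least $c_\epsilon\sqrt p\,S$.*
3. *Deterministic adaptive linear sketches compute $f$ with $p$ passes and space $O(\sqrt p\,S)$, and also with at most $3p/2$ passes and space $O(S)$.*

This section proves parts 1 and 3. Part 2 is proved in Section 4.

### 3.1 The Function

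Set
$$k=\lfloor\sqrt{\epsilon p/8}\rfloor,\qquad R=\lfloor (p-1)/2\rfloor-k^2 .$$
Throughout, $k$ is large in terms of $\epsilon$. Choose a prime $q$ with $\lceil S/k^2\rceil\le\log q\le\lceil S/k^2\rceil+1$, and let $\mathbb F=\mathbb F_q$. Then $q\ge k^6$ and $S\le k^2\log q\le 3S$.

**Blocks.** One coordinate of $x$ is called $y$, with unit vector $e_y$. The others are read modulo $q$ and form $k^2$ blocks. Block $d$ contains:

- a *key* $(A_d,b_d)$, with $A_d\in\mathbb F^{k\times k}$ and $b_d\in\mathbb F^k$;
- *data* vectors $u_{d,i,l},v_{d,i,l}\in\mathbb F^k$, for $i,l\in[k]$.

Thus $n=O(k^5)$. We write $K$ for all the keys, $U$ for all the $u$'s and $V$ for all the $v$'s. Define $z_d\in\mathbb F^k$ by
$$z_{d,i}=\sum_{l=1}^k\langle b_d,u_{d,i,l}\rangle\,\langle b_d,v_{d,i,l}\rangle .$$

**Queries.** A query is a pair $Q=(d,B)$ with $d\in[k^2]$ and $B\in\mathbb F^{k\times k}$. It is *valid* if $B=A_d+jb_d^{\top}$ for some $j\in\mathbb F^k$, and then
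$$\operatorname{ans}(Q)=\langle j,z_d\rangle .$$
This is well defined, since $j$ is unique if $b_d\ne0$, and $z_d=0$ otherwise. An invalid query has answer $0$. We identify the $N=k^2q^{k^2}$ queries with the integers $0,\dots,N-1$.

**The Table.** Let $H=k^6$. By Chebyshev's estimates we can fix distinct primes $\pi_{t,a}\in[N,2N]$ for $0\le t\le R$ and $0\le a<H$. *Cell* $(t,a)$ has *layer* $t$, *address* $a$ and content $c_{t,a}=y\bmod\pi_{t,a}$.

Put $a_0=0$. For each *round* $t=0,\dots,R-1$, let
$$Q_t=c_{t,a_t}\bmod N,\qquad a_{t+1}=\operatorname{ans}(Q_t)\bmod H,$$
where field elements are viewed as integers in $[0,q)$. Finally,
$$f(x)=c_{R,a_R}\bmod 2 .$$
Let $\Pi$ be the product of all the $\pi_{t,a}$, and let $m=\Pi^2$. Then $\log m=O(RH\log N)=O(p^4S)$.

### 3.2 Summation by Parts

Fix a stream, a block $d$ and a matrix $B$ with rows $B_1,\dots,B_k$. Define $Y_d(B)\in\mathbb F^k$ by starting from zero and processing the stream as follows.

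- When an update adds $\Delta\in\mathbb F^k$ to $u_{d,i,l}$, add $\langle B_i,v_{d,i,l}\rangle\,\Delta$.
- When an update adds $\Delta\in\mathbb F^k$ to $v_{d,i,l}$, add $\langle B_i,u_{d,i,l}\rangle\,\Delta$.

The inner products use the current data vectors. So $Y_d(B)$ can be computed in one pass by maintaining $2k^2$ inner products. Its value depends on the order of the updates.

▶ **Lemma 3.2.** *On every stream and for every valid query $(d,B)$,*
$$\langle b_d,Y_d(B)\rangle-\langle b_d,Y_d(A_d)\rangle=\operatorname{ans}(d,B).$$
*Here $(A_d,b_d)$ is the final value of the key.*

**Proof.** Row $i$ of $B-A_d$ is $j_ib_d$. An update $\Delta$ to $u_{d,i,l}$ therefore changes the left side by $j_i\langle b_d,v_{d,i,l}\rangle\langle b_d,\Delta\rangle$. This is exactly the change in $j_i\langle b_d,u_{d,i,l}\rangle\langle b_d,v_{d,i,l}\rangle$. Updates to $v_{d,i,l}$ are symmetric. Summing over the stream gives $\langle j,z_d\rangle$. ◀

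**Proof of Theorem 3.1, parts 1 and 3.** The automaton first spends two passes on each block. It reads the key in one pass and computes $w_d=\langle b_d,Y_d(A_d)\rangle$ in the next. It keeps the single field element $w_d$ and discards the rest.

Each round then takes two passes. The first reads cell $(t,a_t)$ and obtains $Q_t=(d,B)$. The second computes $Y_d(B)$ and, at the same time, reads the key of block $d$. After that pass the automaton checks validity and, if the query is valid, obtains the answer $\langle b_d,Y_d(B)\rangle-w_d$.

One more pass reads the last cell. This is $2k^2+2R+1\le p$ passes, with $O(k^2\log q)=O(S)$ bits at any time.

A linear sketch can perform a round in three passes. It reads the cell, then the key, then the $2k^2$ inner products of $b_d$ with the data of block $d$. This uses $3R+1\le3p/2$ passes and space $O(S)$.

Alternatively, it stores every $b_d$ in an initial pass and merges the last two passes of each round. This uses $2R+2\le p$ passes and space $O(k^3\log q)=O(\sqrt p\,S)$. ◀

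## 4 Lower Bound for Adaptive Linear Sketches

We first show that a sketch with small memory can rarely answer a query one pass after receiving it. We then deduce that most rounds take three passes.

In this section $K,U,V$ are independent and uniform. A *random valid query* is $(d,A_d+jb_d^\top)$ with $d$ and $j$ uniform and independent of everything else.

### 4.1 Answering One Query

Fix a set $I$ of $\ell\ge1$ blocks and put $D=\ell k^2$. For a *seed* $b=(b_d)_{d\in I}$, let
$$U_b=\big(\langle b_d,u_{d,i,l}\rangle\big)_{d\in I,\ i,l\in[k]}\in\mathbb F^D,$$
and define $V_b$ likewise. The next lemma says that a short message about $U$, chosen without knowing $b$, leaves $U_b$ spread out. The exponentially small error is essential later.

▶ **Lemma 4.1.** *Let $k\ge30$, and let $M$ be a function of $U$ with at most $q^{\ell k^3/100}$ values. Call $U$ heavy for $b$ if, for uniform $U'$,*
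$$\Pr[\,U'_b=U_b\mid M(U')=M(U)\,]>q^{-0.8D}.$$
*For independent uniform $U$ and $b$,*
$$\Pr[U\text{ is heavy for }b]\le 2^\ell q^{-k\ell/20}+q^{-\ell k^3/50}.$$

**Proof.** Put $\theta=2^\ell q^{-k\ell/20}$ and $r=\lfloor k/2\rfloor$. Call $U$ *bad* if it is heavy for more than a $\theta$ fraction of the seeds. It suffices to show that $\Pr[U\text{ is bad}]\le q^{-\ell k^3/50}$.

Suppose fewer than $r$ seeds have been chosen. For a new uniform seed, each component $b_d$ lies in the span of the earlier components in block $d$ with probability at most $q^{-k/2}$. This happens in at least $\ell/10$ blocks with probability at most $\theta$. So if $U$ is bad, we can greedily choose seeds $b^1,\dots,b^r$, for all of which $U$ is heavy, such that
$$\sum_{d\in I}\dim\operatorname{span}(b^1_d,\dots,b^r_d)\ge0.9\,r\ell. \tag{1}$$

Now fix a value $\xi$ of $M$ and a sequence of seeds satisfying (1). The linear map $U\mapsto(U_{b^1},\dots,U_{b^r})$ has rank at least $0.9rD$. Given $M=\xi$, at most $q^{0.8D}$ values of each $U_{b^s}$ have probability above $q^{-0.8D}$. Hence the probability that $M(U)=\xi$ and $U$ is heavy for all $r$ seeds is at most $q^{0.8rD-0.9rD}$.

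A union bound over $\xi$ and the seeds gives
$$\Pr[U\text{ is bad}]\le q^{\ell k^3/100+rk\ell-0.1r\ell k^2}\le q^{-\ell k^3/50}. \qquad ◀$$

A *$c$-predictor* consists of the following.

- A finite-valued random variable $\Xi$. It may depend on $K$, but $(K,\Xi)$ is independent of $(U,V)$.
- *Advice* $\alpha=\alpha(K,\Xi,U,V)$, with at most $q^{ck^3}$ values.
- For each advice value $\alpha$ and query $Q$, two *messages* $\mu_{\alpha,Q}(U)$ and $\nu_{\alpha,Q}(V)$, each with at most $q^{ck^3}$ values.
- A list $\mathcal L\subseteq\mathbb F$ that is a function of $\alpha,Q,K,\Xi$ and the two messages.

The keys are thus available when the list is formed, but not when the message functions are chosen.

▶ **Lemma 4.2.** *Let $\delta\in(0,1)$ and $c=\delta/200$. Let $k$ be large in terms of $\delta$, and let $q\ge k^6$. If the lists of a $c$-predictor have at most $\delta q/8$ elements, then for a random valid query $Q$,*
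$$\Pr[\operatorname{ans}(Q)\in\mathcal L]\le\delta .$$

**Proof.** Write $\omega=(K,\Xi,U,V)$, and let $\chi$ be a nontrivial additive character of $\mathbb F$. Fix an advice value $\alpha$ and run the predictor with it, whether or not it equals $\alpha(\omega)$. For $Q=(d,A_d+jb_d^\top)$ and $\gamma\in\mathbb F$, define
$$g_\gamma(Q)=\frac1q\sum_{s\in\mathcal L}\chi(-\gamma s),\qquad \Phi_{\alpha,d,\gamma}(\omega)=\mathop{\mathbb E}_j\big[\chi(\gamma\operatorname{ans}(Q))\,g_\gamma(Q)\big].$$
Then $|g_\gamma|\le1$, and Fourier inversion gives
$$P_{\alpha,d}(\omega):=\Pr_j[\operatorname{ans}(Q)\in\mathcal L]=\sum_{\gamma\in\mathbb F}\Phi_{\alpha,d,\gamma}(\omega).$$

*A moment bound.* We claim that for every set $I$ of $\ell\ge1$ blocks and all nonzero $(\gamma_d)_{d\in I}$,
$$\mathop{\mathbb E}_\omega\prod_{d\in I}|\Phi_{\alpha,d,\gamma_d}|^2\le q^{-k\ell/30}. \tag{2}$$

Expand each square using independent $j_d,j'_d$, with corresponding queries $Q_d,Q'_d$. The left side of (2) becomes
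$$\mathbb E\Big[\chi\Big(\sum_{d,i,l}\gamma_d(j_{d,i}-j'_{d,i})(U_b)_{d,i,l}(V_b)_{d,i,l}\Big)\,G\,\overline{G'}\Big], \tag{3}$$
where $b=(b_d)_{d\in I}$, $G=\prod_d g_{\gamma_d}(Q_d)$ and $G'=\prod_d g_{\gamma_d}(Q'_d)$. Let
$$M(U)=\big(\mu_{\alpha,Q_d}(U)\big)_{d\in I},\qquad M'(V)=\big(\nu_{\alpha,Q'_d}(V)\big)_{d\in I}.$$
Each has at most $q^{\ell k^3/100}$ values.

The function $M$ is determined by the matrices $A_d+j_db_d^\top$. These are independent of $b$, because the $A_d$ are uniform. So Lemma 4.1 bounds the probability that $U$ is heavy for $b$ with respect to $M$. It applies in the same way to $V$ and $M'$.

Also, at least $k\ell/10$ of the differences $j_{d,i}-j'_{d,i}$ vanish with probability at most $2^{k\ell}q^{-k\ell/10}$. We discard these three events and add their probabilities to the bound.

Condition on $K,\Xi$, all $j_d,j'_d$, and the values $M(U),M'(V)$. Then $U$ and $V$ remain independent. Moreover, $G$ is now a function of $V$ alone, and $G'$ is a function of $U$ alone. For $\beta\in\mathbb F^D$, put
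$$h(\beta)=\mathbb E\big[\overline{G'}\cdot\mathbf 1\{U\text{ is not heavy},\ U_b=\beta\}\big]$$
under this conditioning. Define $h'$ similarly from $G$ and $V$. We have $\|h\|_1\le1$ and $\|h\|_\infty\le q^{-0.8D}$, so $\|h\|_2\le q^{-0.4D}$. The same holds for $h'$.

The remaining part of (3) equals $h^\top Xh'$, where $X$ is a tensor product of $D$ matrices of the form $(\chi(\lambda ss'))_{s,s'\in\mathbb F}$. Such a factor has operator norm $\sqrt q$ if $\lambda\ne0$, and $q$ otherwise. At most $D/10$ factors have $\lambda=0$. Hence $\|X\|\le q^{0.55D}$ and $|h^\top Xh'|\le q^{-D/4}$.

Altogether, (3) is at most
$$2\big(2^\ell q^{-k\ell/20}+q^{-\ell k^3/50}\big)+2^{k\ell}q^{-k\ell/10}+q^{-D/4}\le q^{-k\ell/30}$$
for large $k$. This proves (2).

*Removing the advice.* Let $\ell=\lceil\delta k^2/4\rceil$. Call $\omega$ *exceptional* if, for some advice value $\alpha$, at least $\ell$ blocks have $P_{\alpha,d}(\omega)\ge\delta/4$. On any other $\omega$, the predictor succeeds with probability at most $\delta/4+(\ell-1)/k^2\le\delta/2$.

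Since $\Phi_{\alpha,d,0}\le\delta/8$, a block with $P_{\alpha,d}\ge\delta/4$ has some $\gamma_d\ne0$ with
$$|\Phi_{\alpha,d,\gamma_d}|\ge\delta/(8q)\ge q^{-2}.$$
Apply Markov's inequality to (2), and take a union bound over $\alpha$, $I$ and $(\gamma_d)$. The probability that $\omega$ is exceptional is at most
$$q^{ck^3}\cdot2^{k^2}\cdot q^{\ell}\cdot q^{4\ell}\cdot q^{-k\ell/30}\le q^{\delta k^3/200+6k^2-\delta k^3/120}\le\delta/2. \qquad ◀$$

### 4.2 Counting Passes

**Proof of Theorem 3.1, part 2.** Set $\delta=\epsilon/40$ and $c=\delta/200$. Suppose a sketch computes $f$ with $p'\le(3/2-\epsilon)p$ passes and space
$$S'\le\tfrac c3\,k^3\log q .$$
We derive a contradiction. This suffices, since $k^3\log q\ge kS=\Omega_\epsilon(\sqrt p\,S)$.

*The distribution.* Choose $K,U,V$ uniformly, with entries represented in $[0,q)$. Given $K$, fill the cells of layers $t<R$ with independent random valid queries. Fill layer $R$ with independent uniform bits.

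Let $y_0\in[0,\Pi)$ have these residues, and put $y=y_0+\Pi s$ with $s$ uniform in $[0,\Pi)$. The input lies in $\{0,\dots,m\}^n$. Fix the coins so that the sketch succeeds with probability at least $2/3$ on this distribution.

*Reading the table.* Since $m>2^{S'}$, every homomorphism $\varphi$ used by the sketch sends $e_y$ to an element of order at most $2^{S'}$. That order divides $T=\lfloor2^{S'}\rfloor!$. Periodicity in $y$ also shows that $\varphi$ takes no new values when $y$ exceeds $m$.

We may therefore draw $s$ uniformly from $[0,T)$ instead, at a small cost. To bound the cost, fix everything except $s$; this fixes $f(x)$. There are at most $2^{p'S'}$ possible sequences of sketch values. Each occurs for $s$ in one residue class modulo a divisor of $T$. The probabilities of such a class under the two choices of $s$ differ by at most $1/\Pi$. Since $\log\Pi\ge(R+1)k^8\log q$, the success probability changes by at most $2^{p'S'}/\Pi\le0.001$.

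Work with the new distribution, and let $W=\Pi T$. Choose $E_{t,a}$ to be $1$ modulo the largest power of $\pi_{t,a}$ dividing $W$, and $0$ modulo the complementary factor of $W$. By the Chinese remainder theorem,
$$y\equiv\rho+\sum_{t,a}c_{t,a}E_{t,a}\pmod W, \tag{4}$$
where $\rho$ is a uniform multiple of $\Pi$ modulo $W$, independent of the keys, data and cells. Whenever we change a cell below, we use (4) with $\rho$ fixed.

Say that pass $\tau$ *touches* cell $(t,a)$ if $\pi_{t,a}$ divides the order of $\varphi_\tau(e_y)$. If it does not, then $E_{t,a}\varphi_\tau(e_y)=0$, so the cell has no effect on $\varphi_\tau(x)$. A pass touches at most $S'/\log N\le k$ cells, and these are determined by the memory before the pass.

Let $\tau_t$ be the first pass that touches $(t,a_t)$, or $\infty$ if there is none. Call round $t$

- *early* if $\tau_{t+1}<\infty$ and $\tau_{t+1}\le\tau_t$;
- *fast* if $\tau_t<\tau_{t+1}\le\tau_t+2<\infty$.

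The address $a_t$ depends only on $K,U,V$ and the layers before $t$. So for $t<R$, the content $Q_t$ is a fresh random valid query given $K,U,V,\rho$ and all other cells.

*Early rounds are rare.* The cells touched in passes up to and including $\tau_t$ do not depend on $Q_t$. There are at most $p'k$ of them.

If the block $d$ of $Q_t$ has $z_d\ne0$, then $\operatorname{ans}(Q_t)$ is uniform over the choice of $j$. In that case $a_{t+1}$ takes any given value with probability at most $2/H$. Also $\Pr[z_d=0]\le3/q$: when $b_d\ne0$, the coordinate $z_{d,1}$ is the inner product of two independent uniform vectors in $\mathbb F^k$.

Hence some round is early with probability at most
$$R\,(2p'k/H+3/q)=O_\epsilon(1/k).$$

*Each round is fast with probability at most $\delta$.* Fix $t<R$. We build a $c$-predictor. Let $\Xi$ consist of $\rho$ and all the cell contents, so that $(K,\Xi)$ is independent of $(U,V)$. Overwrite cell $(t,a_t)$ with a new random valid query $Q$, and call the resulting input $x$. It has the original distribution.

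Let $x^\circ$ be the input with that cell set to $0$, and write $\tau=\tau_t$. If $\tau\ge p'$, the round is not fast, and we use a special advice value and the empty list. Otherwise the advice is
$$\alpha=\big(\tau,\ a_t,\ \text{the memory before pass }\tau,\ \varphi_\tau(x^\circ)\big).$$
None of this depends on $Q$. The number of advice values is at most $1+p'H\,2^{2S'}\le q^{ck^3}$.

By (4),
$$\varphi_\tau(x)=\varphi_\tau(x^\circ)+Q\,E_{t,a_t}\,\varphi_\tau(e_y).$$
Thus $(\alpha,Q)$ determines the memory after pass $\tau$, and hence $\varphi_{\tau+1}$.

Let $\mu_{\alpha,Q}(U)$ be the value of $\varphi_{\tau+1}$ on the vector that contains $U$ and is zero elsewhere. Define $\nu_{\alpha,Q}(V)$ likewise. Each takes at most $2^{S'}$ values. By linearity, $\varphi_{\tau+1}(x)$ is the sum of these messages and a term determined by $(\alpha,Q,K,\Xi)$. The predictor therefore knows the memory after pass $\tau+1$, and so knows the cells touched in pass $\tau+2$, if that pass exists.

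Let $\mathcal L$ contain every field element whose residue modulo $H$ is the address of a layer-$(t+1)$ cell touched in pass $\tau+1$ or $\tau+2$. For arguments that cannot occur in a run, let $\mathcal L$ be empty. Then
$$|\mathcal L|\le2k\cdot2q/H\le\delta q/8 .$$
If round $t$ is fast, then $\operatorname{ans}(Q)\in\mathcal L$. By Lemma 4.2, this has probability at most $\delta$.

*Conclusion.* Conditioned on $\tau_R=\infty$, the output is independent of the uniform bit $f(x)$. Success with probability at least $2/3-0.001$ therefore forces $\Pr[\tau_R\le p']\ge0.33$. By Markov's inequality, more than $10\delta R=\epsilon R/4$ rounds are fast with probability at most $0.1$.

So for large $k$ there is an outcome with $\tau_R\le p'$, no early round, and at most $\epsilon R/4$ fast rounds. On this outcome $\tau_0<\tau_1<\dots<\tau_R$, and each round that is not fast has $\tau_{t+1}-\tau_t\ge3$. Using $R\ge p/2-1-\epsilon p/8$, we get
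$$p'\ge3R(1-\epsilon/4)\ge(3/2-3\epsilon/4)p-3>(3/2-\epsilon)p,$$
a contradiction. ◀

## 5 Reduction for Multi-Pass Automata

We now bound the advantage of nonlinear algorithms. The padding stream below is the standard minimum-rank idempotent of finite semigroup theory. It plays the role of the terminal classes in [1, 13].

▶ **Theorem 5.1** (Simulation). *Suppose that, for each $x$ in a set $X\subseteq\mathbb Z^n$, a randomized $p$-pass automaton with space $S$ gives an acceptable answer with probability at least $1-\delta$ on every stream of frequency $x$. Then a randomized $p$-pass adaptive linear sketch with space $pS$ has the same guarantee for each $x\in X$.*

**Proof.** Use one state set $C$ for all coin outcomes. Let $\Omega$ be the finite set of pairs consisting of a transition function $C\times\Sigma\to C$ and a state in $C$. A stream acts on $\Omega$ by advancing the state.

Choose a stream $\sigma_0$ whose action has an image of minimum size. Some power $\zeta$ of $\sigma_0\circ\sigma_0^{-1}$ acts idempotently. It has frequency zero, and its image $\Omega_0$ also has minimum size.

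For any stream $\sigma$, the stream $\sigma\circ\zeta$ maps $\Omega_0$ into itself. This map $g_\sigma$ is a permutation, since otherwise $\zeta\circ\sigma\circ\zeta$ would have a smaller image. Let
$$\mathcal G=\{(\operatorname{freq}\sigma,g_\sigma):\sigma\text{ a stream}\}\subseteq\mathbb Z^n\times\operatorname{Sym}(\Omega_0).$$
This set contains the identity and is closed under products. Multiplying the element for $\sigma$ by the element for $\sigma^{-1}$ gives an element of finite order. Hence $\mathcal G$ is a group, and it projects onto $\mathbb Z^n$. Write $\mathcal G_x=\{g:(x,g)\in\mathcal G\}$.

Choose $g$ uniformly from $\mathcal G_x$, independently of the automaton's coins, and take a stream $\sigma$ representing $(x,g)$. The automaton succeeds on $\zeta\circ\sigma\circ\zeta$ with probability at least $1-\delta$. In pass $t$, the initial $\zeta$ takes it to some $\omega_t\in\Omega_0$, and the rest of the stream takes it to $g(\omega_t)$. It suffices to sample these end states with the correct joint distribution.

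Fix the automaton's coins. Before pass $t$, the sketch holds the first $t-1$ end states, which determine $\omega_1,\dots,\omega_t$. The subgroup of $\mathcal G$ fixing these $t$ points has index at most $|C|^t$. So its projection $\Lambda_t\subseteq\mathbb Z^n$ has index at most $2^{tS}$. The sketch computes $x\bmod\Lambda_t$.

If $x'-x\in\Lambda_t$, some $(x'-x,h)\in\mathcal G$ fixes $\omega_1,\dots,\omega_t$. Precomposition with $h$ is then a bijection $\mathcal G_x\to\mathcal G_{x'}$ that preserves the images of these points. Thus the joint law of $g(\omega_1),\dots,g(\omega_t)$ depends only on $x\bmod\Lambda_t$.

Using fresh coins, the sketch samples $g(\omega_t)$ conditioned on the earlier end states and appends the result to its memory. By induction, the sampled states have the law of the real run. The memory and each sketch use at most $pS$ bits. ◀

## A Passes Cannot Be Reduced Separately

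The proof of Theorem 5.1 in [1] replaces the automaton of each pass by its terminal classes. These are the terminal strongly connected components of the graph in which one state points to another when a zero-frequency stream connects them.

Take $n=2$ and $f(x)=x_2\bmod2$. Both passes track the parity of $x_1$. The first counts, modulo 2, the updates to $x_2$ made while $x_1$ is odd. The second counts those made while $x_1$ is even. The sum of the two counts is $f(x)$ on every stream.

In either pass, and from any state, the zero-frequency stream $(e_1,e_2,-e_1,-e_2)$ flips the count. So each terminal class records only the parity of $x_1$.

In the reduced algorithm, the choice of the second automaton and the final output are both sampled from these classes. The output distribution therefore depends only on $x_1\bmod2$. On uniform inputs from $\{0,1\}^2$, the reduced algorithm succeeds with probability $1/2$, although the original never errs.

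The proof of our Theorem 5.1 retains this correlation by using the joint stabilizer of the starting points of all passes so far.
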